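\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EFA}{\textsc{EFA-IP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}

\title{The Cost of Distinct Budgets in Envy-free Allocation\\ with Few Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
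Agents who divide indivisible goods can often remove envy by paying one another, but nobody can pay more than her budget. For $n$ additive agents of $\tau$ types and $m$ explicitly listed goods of $\lambda$ types, Bredereck, Deltl, Inamdar, Jain, and Pandey decide whether such a division exists in time $\poly(n,m)\cdot(1+nb_{\max})^{\tau}(1+m/\lambda)^{\lambda(\tau+1)}$. Here $b_{\max}$ is the largest budget, and payments are assumed to be integral.

We remove both the integrality assumption and the factor $(1+nb_{\max})^{\tau}$, at the cost of a factor depending only on $\tau$ and $\lambda$. The problem is therefore in XP with real payments and binary-encoded budgets. If the agents have $\kappa$ distinct valuation--budget pairs, we lower the exponent $\lambda(\tau+1)$ to $\lambda$, at the cost of a factor depending only on $\kappa$ and $\lambda$. In particular, for every fixed $\lambda$, envy-free allocation of listed goods without money is fixed-parameter tractable in the number of agent types. For arbitrary budgets, we show that an exponent of order $\tau\lambda$ is necessary under the Exponential Time Hypothesis, even with unary budgets and integral payments.
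\end{abstract}

\section{Introduction}

An allocation of indivisible goods is \emph{envy-free} if everyone likes her own share at least as much as any other. Such allocations need not exist, and a standard remedy is to let agents with valuable bundles compensate the others. Bredereck, Deltl, Inamdar, Jain, and Pandey~\cite{BDIJP} study this remedy when no outside money is available and each agent has a personal limit on what she can pay. They call the resulting decision problem \textsc{Envy-free allocations with individual payments} (\EFA).

The problem is NP-hard, but many instances have few distinct valuations and few kinds of goods. For $n$ agents of $\tau$ types, $m$ goods of $\lambda$ types, and largest budget $b_{\max}$, the type-based algorithm of~\cite{BDIJP} takes time
\begin{equation}\label{eq:old}
\poly(n,m)\cdot(1+nb_{\max})^{\tau}\cdot(1+m/\lambda)^{\lambda(\tau+1)}.
\end{equation}
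With zero budgets, this answers a question of Nguyen and Rothe~\cite{NR} on classical envy-freeness for listed goods.

This result has three limitations. First, it assumes that payments are integral, or at least that their total over each agent type is. Integrality can change the answer: two agents who value a single good at $1$ need a transfer of exactly $1/2$. Second, the bound is pseudo-polynomial in the budgets. Third, the degree in $m$ grows with the number of agent types, even when there is no money. We remove the first two limitations in general. We remove the third when there are few distinct budgets, and we show that under standard assumptions it cannot be removed for arbitrary budgets.

\medskip
\textbf{Related work.}
Halpern and Shah~\cite{HS} characterize the allocations that subsidies can make envy-free, and Brustle et al.~\cite{Brustle} bound the subsidy needed per agent. Aziz~\cite{Aziz} considers transfers between agents, and Procaccia, Velez, and Yu~\cite{PVY} consider rent division with individual budgets.

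Without money, Dementiev, Pribytkov, and Sagunov~\cite{DPS} give an $(nm)^{O(\sqrt n)}$ algorithm for three item types. Integer programming gives fixed-parameter tractability in $n+\lambda$, both for \EFA~\cite{BDIJP} and for envy-free Pareto-efficient allocation~\cite{BKKN}. These bounds depend on the number of agents rather than the number of agent types.

Few types have been studied extensively in packing and scheduling. Goemans and Rothvoss~\cite{GR} solve bin packing with a constant number of item types in polynomial time. Koana and Kumabe~\cite{KK} make this fixed-parameter tractable, and Jansen, Ohnesorge, and Schumacher~\cite{JOS} extend their method to several configuration polytopes and to welfare objectives. These algorithms need the polytopes as input. In our problem, the bundles that an agent may receive depend on the unknown utilities of all types, and enumerating these utilities again produces an exponent that grows with $\tau$.

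Kouteck\'y and Zink~\cite{KZ} show that makespan minimization on uniformly related machines is W[1]-hard in the number of job types, even with unary input. Their reduction stores data in the machine speeds, and we use budgets in the same spirit. W[1]-hardness of \EFA{} in $\lambda$ alone can already be derived from their theorem: take identical valuations, use the integer machine capacities as budgets, and add agents with budget zero until $n$ exceeds the total value of the goods. What our lower bound adds is the dependence on $\tau$ and on the product $\tau\lambda$.

\medskip
\textbf{Our contributions.}
We consider non-negative additive valuations. Unless stated otherwise, agents and goods are listed explicitly, values and budgets are written in binary, and payments are real. Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
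Budgets & Payments & Time, up to a factor $\poly(|I|)$ & Reference\\
\midrule
arbitrary & integral & $(1+nb_{\max})^{\tau}\,(1+m/\lambda)^{\lambda(\tau+1)}$ & \cite{BDIJP}\\
arbitrary & real & $f(\tau,\lambda)\,(1+m/\lambda)^{\lambda(\tau+1)}$ & Thm.~\ref{thm:general}\\
$\kappa$ valuation--budget pairs & real & $f(\kappa,\lambda)\,(1+m/\lambda)^{\lambda}$ & Thm.~\ref{thm:few}\\
all zero & none & $f(\tau,\lambda)\,(1+m/\lambda)^{\lambda}$ & Cor.~\ref{cor:ef}\\
at most $n$ & real or integral & no $f(\tau,\lambda)\,|I|^{o(\tau\lambda)}$ under ETH & Thm.~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Results for \EFA{} with listed agents and goods. Here $|I|$ is the input length and $f$ stands for a computable function.}
\label{tab:results}
\end{table}

Our first algorithm solves \EFA{} with no assumption on payments or budgets. It replaces the factor $(1+nb_{\max})^\tau$ in~\eqref{eq:old} by $(\tau+\lambda)^{O(\tau+\lambda)}$ (Theorem~\ref{thm:general}). The key is a short list of candidate utility vectors, whose length is bounded independently of the budgets.

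Our second algorithm does not enumerate utilities. It guesses only how many agents share each bundle, without guessing the bundles. With $\kappa$ distinct valuation--budget pairs, this lowers the exponent to $\lambda$, at the cost of a factor $f(\kappa,\lambda)$ (Theorem~\ref{thm:few}). Thus, for every fixed $\lambda$, classical envy-free allocation is fixed-parameter tractable in $\tau$. The same holds for arbitrary budgets if they may be overdrawn by a fixed fraction of $b_{\max}$ (Corollary~\ref{cor:over}).

Finally, under the Exponential Time Hypothesis (ETH), the exponent of the first algorithm is optimal up to a constant factor (Theorem~\ref{thm:hard}). The same reduction shows that, with arbitrary budgets, \EFA{} is W[1]-hard in $\tau$ already for $60$ good types. Hence the parameter $\kappa$ of the second algorithm cannot be replaced by $\tau$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

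\section{Preliminaries}

We write $\N=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. Vectors are compared componentwise, and $vx$ denotes a scalar product.

There are $m_j\ge1$ goods of type $j\in[\lambda]$. Let $\mm=(m_1,\dots,m_\lambda)$ and $m=\sum_jm_j$. A \emph{bundle} is an element of $\cB=\{x\in\N^\lambda:x\le\mm\}$. By the AM--GM inequality,
\[
M:=|\cB|=\prod_{j=1}^{\lambda}(m_j+1)\le(1+m/\lambda)^\lambda .
\]
Each of the $n$ agents $a\in A$ has a valuation $v_a\in\N^\lambda$ and a budget $b_a\in\N$. Agents with the same valuation form a \emph{type}. Type $t\in[\tau]$ consists of a set $A_t$ of $n_t\ge1$ agents with valuation $v_t$. Agents with the same valuation and the same budget form a \emph{class}, and $\kappa$ is the number of classes. If there are $\beta$ distinct budgets, then $\tau\le\kappa\le\tau\beta$.

An \emph{allocation} is a family $(x_a)_{a\in A}$ of bundles with $\sum_ax_a=\mm$. Its \emph{welfare} is $\sum_av_ax_a$. The number $p_a$ denotes the net amount of money that agent $a$ receives.

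\begin{problem}[\EFA~\cite{BDIJP}]\leavevmode\\
\textbf{Input:} Goods, agents, valuations, and budgets as above.\\
\textbf{Question:} Are there an allocation $(x_a)$ and payments $p\in\R^A$ such that $\sum_ap_a=0$ and
\[
p_a\ge-b_a,\qquad v_ax_a+p_a\ge v_ax_{a'}+p_{a'}\qquad\text{for all }a,a'\in A\,?
\]
\end{problem}

We call such a pair a \emph{solution}. Since agents and goods are listed, the input length $|I|$ is at least $n$ and at least $m$. The degree of $\poly(\cdot)$ is always an absolute constant. We use the standard notions FPT, XP, W[1], and ETH; see~\cite{Cygan}. To absorb powers of logarithms, we use the following consequence of $e^z\ge z^k/k!$:
\begin{equation}\label{eq:log}
(1+\ln y)^k\le e\cdot k!\cdot y\qquad(y\ge1,\ k\in\N).
\end{equation}
We also rely on two known results.

\begin{proposition}[\cite{Lenstra,Kannan}]\label{prop:ilp}
An integer linear program with $d$ variables and encoding length $L$ can be solved in time $d^{O(d)}\poly(L)$.
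\end{proposition}

\begin{proposition}[\cite{CHKX,Cygan}]\label{prop:clique}
Deciding whether an $N$-vertex graph has a clique of size $k$ is W[1]-hard in $k$. Under ETH, it cannot be done in time $f(k)N^{o(k)}$ for any computable $f$.
\end{proposition}

\section{Initial Observations}

We first show that the problem can be solved in time nearly linear in $M$ once a utility has been fixed for each type. We then show that distinct budgets make these utilities hard to find.

\subsection{When the utilities are given}

As in~\cite{BDIJP}, we describe payments through one utility per type. Unlike there, we allow the payments to leave a surplus.

\begin{definition}
Let $u\in\R^\tau$. A bundle $x$ is \emph{$u$-admissible} for an agent $a\in A_t$ if
\begin{align}
v_tx-b_a&\le u_t,\label{eq:A1}\\
u_t+(v_s-v_t)x&\le u_s\qquad\text{for all }s\in[\tau].\label{eq:A2}
\end{align}
A \emph{certificate} consists of a vector $u$ and an allocation that gives every agent a $u$-admissible bundle and satisfies
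\begin{equation}\label{eq:W}
\sum_{t}n_tu_t\le\sum_av_ax_a .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cert}
An instance has a solution if and only if it has a certificate. A certificate can be turned into a solution in polynomial time.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Agents of the same type $t$ do not envy each other, so they have a common utility $u_t=v_tx_a+p_a$. After substituting $p_a=u_t-v_tx_a$, the budget constraint of $a$ becomes~\eqref{eq:A1}, and the absence of envy towards $a$ becomes~\eqref{eq:A2}. The equation $\sum_ap_a=0$ gives equality in~\eqref{eq:W}.

$(\Leftarrow)$ Let $\eta=\frac1n\bigl(\sum_av_ax_a-\sum_tn_tu_t\bigr)\ge0$, and set $p_a=u_t-v_tx_a+\eta$ for $a\in A_t$. These payments sum to zero, and they respect the budgets by~\eqref{eq:A1}. An agent of type $s$ has utility $u_s+\eta$. By~\eqref{eq:A2}, she values no other bundle with its payment more highly.
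\end{proof}

\begin{lemma}\label{lem:dp}
Given $u\in\Z^\tau$ of polynomial encoding length, one can find a certificate with utility vector $u$, or report that there is none, in time $(\tau+\lambda)^{O(\tau+\lambda)}\cdot M\cdot\poly(|I|)$.
\end{lemma}

\begin{proof}
Number the agents $a_1,\dots,a_n$. For $y\in\cB$, let $F_i(y)$ be the largest welfare obtainable by splitting $y$ into $u$-admissible bundles for $a_1,\dots,a_i$, or $-\infty$ if there is no such split. Thus $F_0(0)=0$ and $F_0(y)=-\infty$ for $y\ne0$. A certificate exists exactly when $F_n(\mm)\ge\sum_tn_tu_t$. If $a_i\in A_t$, then distinguishing cases by her bundle $y-y'$ gives
\[
F_i(y)=v_ty+\max\bigl\{F_{i-1}(y')-v_ty' : y'\in\cB,\ y'\le y,\ y-y'\text{ is $u$-admissible for }a_i\bigr\}.
\]
Define a linear map $\Phi$ and a vector $\gamma$, both with $\lambda+\tau$ coordinates, by
\[
\Phi(y)=\bigl(y,\ -v_ty,\ ((v_t-v_s)y)_{s\ne t}\bigr),\qquad
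\gamma=\bigl(0,\ -u_t-b_{a_i},\ (u_t-u_s)_{s\ne t}\bigr).
\]
The maximum ranges over those $y'\in\cB$ with $\Phi(y')\le\Phi(y)-\gamma$. So we have $M$ data points $\Phi(y')$ with weights $F_{i-1}(y')-v_ty'$, and $M$ queries $\Phi(y)-\gamma$. Each query asks for the heaviest data point that it dominates.

\textbf{Running time.}
We answer the queries by Bentley's multidimensional divide-and-conquer~\cite{Bentley}. Sort data points and queries by their last coordinate, with data points first in case of ties. Cut the list in the middle and recurse on both halves. No query in the first half dominates a data point in the second. The data points of the first half and the queries of the second half are handled by one further call in which the last coordinate is dropped. When no coordinate is left, take a maximum.

Each point or query takes part in $(3+\log_2M)^{O(\tau+\lambda)}$ calls. As $\ln M\le\lambda\ln(m+1)$, inequality~\eqref{eq:log} bounds this by $(\tau+\lambda)^{O(\tau+\lambda)}(m+1)$. We repeat the procedure for all $n$ agents and recover the allocation from stored maximizers.
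\end{proof}

\subsection{The role of distinct budgets}

The next theorem shows that, with arbitrary budgets, the numbers of agent types and good types multiply in the exponent.

\begin{theorem}\label{thm:hard}
Given a graph with $N\ge2$ vertices and integers $P,r\ge1$, one can construct in time $\poly(N,P,r)$ an instance of \EFA{} with
\[
\tau\le2P+1,\qquad\lambda\le60r,\qquad b_{\max}\le n,
\]
which has a solution if and only if the graph has a clique of size $Pr$. If it has a solution, then it has one with integral payments. Consequently, the following hold with unary budgets, for both real and integral payments, and for every computable $f$.
\begin{enumerate}
\item[(a)] Under ETH, \EFA{} cannot be solved in time $f(\tau+\lambda)\,|I|^{o((\tau+\lambda)^2)}$.
\item[(b)] For $\lambda\le60$, it is W[1]-hard in $\tau$, and under ETH it cannot be solved in time $f(\tau)\,|I|^{o(\tau)}$.
\item[(c)] For $\tau\le3$, it is W[1]-hard in $\lambda$, and under ETH it cannot be solved in time $f(\lambda)\,|I|^{o(\lambda)}$.
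\end{enumerate}
\end{theorem}

We pass through an auxiliary problem without money. In it, all bundles obey common linear constraints, and one coordinate is prescribed for each agent.

\begin{problem}[\textsc{Labeled Allocation}]\leavevmode\\
\textbf{Input:} A matrix $D\in\Z^{R\times d}$, vectors $e\in\Z^R$ and $\bar z\in\N^d$, and $n\ge4$ agents, each with a \emph{label} $c_a\in\N$ and a vector $w_a\in\Z^d$. We require $\bar z_1=\sum_ac_a=n/4$, and $w_a=0$ whenever $c_a=0$.\\
\textbf{Question:} Are there vectors $z_a\in\N^d$ with $\sum_az_a=\bar z$ such that, for all agents $a,a'$,
\[
Dz_a\le e,\qquad z_{a,1}=c_a,\qquad w_az_a\ge w_az_{a'}\,?
\]
\end{problem}

\begin{lemma}\label{lem:labels}
Every instance of \textsc{Labeled Allocation} can be transformed into an equivalent instance of \EFA{} with at most $d+R+1$ good types, at most $|\{w_a:a\in A\}|$ agent types, and no budget larger than the number of agents. If the new instance has a solution, then it has one with integral payments. The transformation takes time polynomial in the input length when $D$, $e$, and $\bar z$ are written in unary and the $w_a$ in binary.
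\end{lemma}

\begin{proof}
If $ne-D\bar z$ has a negative entry, the answer is no. We then output two agents with budget zero and one good that both value at $1$.

Otherwise, keep the agents and set $b_a=4c_a$, so that $\sum_ab_a=n$. Create $d$ good types with multiplicities $\bar z$ and $R$ \emph{slack} types with multiplicities $ne-D\bar z$. Let $S\ge1$ be the number of goods created so far. Add $(n-1)S$ goods of a \emph{filler} type, so that $m=nS$. Types of multiplicity zero are omitted from the output.

For a bundle $x$, let $z\in\N^d$ and $\zeta\in\N^R$ count its goods of the first two kinds. Put $L_i(x)=(Dz+\zeta)_i$ for $i\in[R]$, and let $L_{R+1}(x)$ be the number of goods in $x$. Let $\Delta$ be the maximum of $1$ and the absolute values of the entries of $D$ and of all $w_a$. With $B=3\Delta m+1$, define
\[
v_ax=4z_1+B\,w_az+\sum_{i=1}^{R+1}B^{i+1}L_i(x).
\]
We use the following fact. If all coefficients of a sum $\sum_{i\ge0}\xi_iB^i$ have absolute value at most $B-1$, and the highest nonzero one is an integer, then the sum has the sign of that coefficient. In particular, every good has positive value. The bounds on the types, the budgets, and the running time are immediate.

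\textbf{Correctness.}
$(\Rightarrow)$ Give agent $a$ the goods $z_a$, the slack goods $e-Dz_a$, and enough fillers to have $S$ goods. This uses all goods. Set $p_a=1-4c_a\ge-b_a$. These integers sum to zero. Each $L_i$ is the same for all bundles, and $4z_{a,1}+p_a=1$ for all $a$. Hence envy-freeness follows from $w_az_a\ge w_az_{a'}$.

$(\Leftarrow)$ Take a solution with real payments. The agents pay at most $n$ in total, so $|p_a|\le n$ and $\theta_a:=4z_{a,1}+p_a\in[-n,2n]$. For all $a,a'$, envy-freeness states that
\[
(\theta_a-\theta_{a'})+B\,w_a(z_a-z_{a'})+\sum_{i=1}^{R+1}B^{i+1}\bigl(L_i(x_a)-L_i(x_{a'})\bigr)\ge0 .
\]
All coefficients have absolute value at most $B-1$. Suppose that $L_i(x_a)\ne L_i(x_{a'})$ for some $i$, and take the largest such $i$. Then the agent with the smaller value of $L_i$ envies the other. So each $L_i$ is the same for all agents. For $i\in[R]$, these values sum to $ne_i$. Hence $L_i(x_a)=e_i$, and $Dz_a\le e$. The coefficient of $B$ now gives $w_az_a\ge w_az_{a'}$.

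It remains to check the labels. At least $3n/4$ agents have label zero. They have $w_a=0$, so each of them attains $\theta:=\max_{a'}\theta_{a'}$. Their values $4z_{a,1}$ sum to at most $n$, and so do their payments. Hence $\frac{3n}{4}\theta\le 2n$ if $\theta\ge0$, and in any case $\theta<4$. For every agent $a$,
\[
4z_{a,1}\le\theta-p_a<4+4c_a ,
\]
so $z_{a,1}\le c_a$. Since $\sum_az_{a,1}=\sum_ac_a$, equality holds throughout.
\end{proof}

We now encode a clique. A \emph{selector} stores $r$ vertices in her bundle. Envy and the supply of goods force many \emph{checkers}, all of one type, to copy these vertices. The label of a checker tells her which pair of vertices to test.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let the vertex set be $V=\{0,\dots,N-1\}$, and put
\[
k=Pr,\qquad H=Pr^2N^2,\qquad Q=P^2+r+N.
\]
A \emph{slot} is a pair $(s,i)\in[P]\times[r]$. Two triples $(s,i,\alpha)$ and $(s',i',\alpha')$ in $[P]\times[r]\times V$ are \emph{compatible} if either their slots are equal and $\alpha=\alpha'$, or their slots differ and $\alpha\alpha'$ is an edge. The linear function $\ell(y)=\sum_{j=1}^rN^{j-1}y_j$ maps $V^r$ injectively into $\{0,\dots,N^r-1\}$.

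\textbf{Variables and constraints.}
The vector $z$ has the following $d=13+6r$ coordinates, where $h$ ranges over $\{1,2\}$:
\begin{itemize}
\item the label $z_1$ and eleven \emph{digits} $\rho_S,\rho_C,\chi,s_1,q_1,i_1,\alpha_1,s_2,q_2,i_2,\alpha_2$;
\item vectors $y^h,\hat y^h,\delta^h\in\N^r$ and one more coordinate $\sigma$.
\end{itemize}
The system $Dz\le e$ expresses the following, for all $h\in\{1,2\}$ and $j\in[r]$.
\begin{itemize}
\item[(C1)] Each digit is at most $Q-1$, and $z_1$ is the number with these digits in base $Q$. Moreover, $\rho_S+\rho_C\le1$ and $\sigma\le\chi\le1$.
\item[(C2)] We have $y^h_j\le N-1$ and $\hat y^h_j\le HN(\rho_S+\rho_C)$. If $\rho_S=1$, then $\hat y^h_j=Hy^h_j$. If $\rho_C=1$, then $\hat y^h_j=N-y^h_j$.
\item[(C3)] We have $\delta^h_1+\dots+\delta^h_r=\sigma$. If $\delta^h_j=1$, then $i_h=j$ and $y^h_j=\alpha_h$.
\end{itemize}
Each condition of the form ``if $\xi=1$, then $E=0$'' concerns a variable $\xi\in\{0,1\}$ and an affine expression $E$ with $|E|\le HN+Q$. We write it as the two inequalities $\pm E\le(HN+Q)(1-\xi)$. Counting equations twice, we obtain $R=16+12r+(4+8r)$ rows. Thus $d+R+1=34+26r\le60r$.

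\textbf{Agents.}
We specify labels by their digits. Digits that are not mentioned are zero.
\begin{itemize}
\item For $h\in\{1,2\}$ and $s\in[P]$, the \emph{selector} $(h,s)$ has $\rho_S=1$, $s_h=s$, and $q_h=s^2$. Her vector $w$ is given by $wz=\ell(y^h)+N^r(2s\,s_h-q_h)$.
\item For each ordered pair of triples $(s_1,i_1,\alpha_1)$ and $(s_2,i_2,\alpha_2)$ there is a \emph{checker} with these six digits. She has $\rho_C=1$, $q_1=s_1^2$, $q_2=s_2^2$, and $w=0$. Her digit $\chi$ is $1$ if the triples are compatible and $0$ otherwise.
\item We add \emph{idle} agents with label zero and $w=0$ until $n=4\sum_ac_a$.
\end{itemize}
There are $PH$ checkers. For each $h$ and $s$, exactly $H$ of them have $s_h=s$. Let $n'$ be the number of selectors and checkers. Their labels are positive, so there are at least $3n'$ idle agents.

\textbf{Totals.}
For the label and for each digit, $\bar z$ is the sum of the prescribed values. The other entries of $\bar z$ are $(N-1)n'$ for each $y^h_j$, $PHN$ for each $\hat y^h_j$, $Pk$ for each $\delta^h_j$, and $k^2$ for $\sigma$. The number of agents and all entries of $D,e,\bar z$ are bounded by a fixed polynomial in $N,P,r$. The vectors $w$ have polynomial encoding length. So Lemma~\ref{lem:labels} applies in polynomial time.

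\textbf{Correctness.}
By (C1), an agent with the right label has the prescribed digits. In particular, she has $q_h=s_h^2$, so selector $(h,s)$ evaluates her vector as
\begin{equation}\label{eq:sel}
\ell(y^h)+N^r\bigl(s^2-(s-s_h)^2\bigr).
\end{equation}

$(\Rightarrow)$ Let $\varphi$ be a bijection from the slots to a clique, and put $\varphi_s=(\varphi(s,1),\dots,\varphi(s,r))$. Give every agent her label and digits. Selector $(h,s)$ takes $y^h=\varphi_s$ and $y^{3-h}=0$. A checker takes $y^h=\varphi_{s_h}$ for both $h$. If $\alpha_h=\varphi(s_h,i_h)$ for both $h$, then her triples are compatible, and she also takes $\sigma=\delta^1_{i_1}=\delta^2_{i_2}=1$. All other coordinates $\sigma$ and $\delta^h_j$ are zero. Match each of these $n'$ agents to her own idle agent, who takes the complementary values $N-1-y^h_j$. The other idle agents take the zero vector. Finally, (C2) determines $\hat y^h$.

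All constraints hold. The total of $\hat y^h_j$ is
\[
H\sum_s\varphi(s,j)+PHN-H\sum_s\varphi(s,j)=PHN.
\]
The total of $y^h_j$ is correct by the matching. Exactly one checker per ordered pair of slots has $\sigma=1$, which gives the totals of $\sigma$ and $\delta^h_j$. By~\eqref{eq:sel}, selector $(h,s)$ assigns the value $\ell(\varphi_s)+N^rs^2$ to every agent with $s_h=s$, including herself. She assigns less than $N^rs^2$ to all others. The remaining agents have $w=0$.

$(\Leftarrow)$ Take a solution of the labeled instance. Let $\psi^h_s\in V^r$ be the vector $y^h$ of selector $(h,s)$. By~\eqref{eq:sel}, every checker satisfies
\begin{equation}\label{eq:copy}
\ell(y^h)\le\ell(\psi^h_{s_h}).
\end{equation}
Idle agents have $\hat y^h=0$. The total of $\hat y^h$ and (C2) therefore give
\[
\sum_{\text{checkers}}y^h=H\sum_{\text{selectors}}y^h\ \ge\ H\sum_{s\in[P]}\psi^h_s .
\]
Apply $\ell$, which has positive coefficients, and compare with the sum of~\eqref{eq:copy} over all checkers. It follows that~\eqref{eq:copy} is tight for every checker. As $\ell$ is injective on $V^r$, every checker has $y^h=\psi^h_{s_h}$.

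By (C1) and (C3), an agent with $\sigma=1$ is a checker with compatible triples such that $\alpha_h$ is entry $i_h$ of $\psi^h_{s_h}$ for both $h$. There is at most one such checker per ordered pair of slots. The total of $\sigma$ is $k^2$, so there is one for every pair. Pairs of equal slots show that $\psi^1_s=\psi^2_s$ for all $s$. Pairs of distinct slots then show that the $k$ entries of $\psi^1_1,\dots,\psi^1_P$ are pairwise adjacent.

\textbf{Consequences.}
Apply Proposition~\ref{prop:clique} to a clique instance with parameter $k_0$. For~(b), take $(P,r)=(k_0,1)$, and for~(c), take $(P,r)=(1,k_0)$. For~(a), take $P=r=\lceil\sqrt{k_0}\,\rceil$ and first add $Pr-k_0$ vertices adjacent to all others. Then $(\tau+\lambda)^2=O(k_0)$.
\end{proof}

\section{Parameterized Algorithms}

We now match the lower bound for arbitrary budgets, and then show how to avoid it when there are few classes.

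\subsection{When budgets are arbitrary}

\begin{theorem}\label{thm:general}
For listed agents and goods, \EFA{} with real payments and binary-encoded values and budgets can be solved in time
\[
(\tau+\lambda)^{O(\tau+\lambda)}\cdot(1+m/\lambda)^{\lambda(\tau+1)}\cdot\poly(|I|).
\]
\end{theorem}

We lower the utilities of a certificate as far as possible. As with the minimum subsidies of Halpern and Shah~\cite{HS}, they are then determined by paths of tight constraints. Here each path starts at an agent whose budget constraint is tight. Guessing this agent and her bundle would cost $nM$ choices per type. We save almost the whole factor $n$: if she has the $k$-th largest budget of her type, only $O(\lambda M/k)$ bundles need to be tried.

\begin{lemma}\label{lem:cand}
One can list at most $\bigl(\tau+4\lambda(1+\ln n)\bigr)^\tau M^\tau$ integer vectors, in time bounded by this number times $\poly(|I|)$, whose set $\cU$ has the following property. If the instance has a solution, then it has a certificate with $u\in\cU$.
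\end{lemma}

\begin{proof}
\textbf{The list.}
Fix a type $t$. Rank its agents by non-increasing budget, and let $b_{t,k}$ be the budget of rank $k\in[n_t]$. Call a good type $j$ \emph{$k$-abundant} if $m_j\ge k/(2\lambda)$. We build a set $E_t$, starting with the number $-b_{t,n_t}$. For each rank $k$ such that some $k$-abundant type has $v_{t,j}>0$, fix such a type $j$ maximizing $v_{t,j}m_j$. Add to $E_t$ the numbers
\[
v_tx-b_{t,k}\qquad\text{for all }x\in\cB\text{ with }x_j\le2\lambda m_j/k .
\]
The coordinate $x_j$ has at most $1+2\lambda m_j/k\le4\lambda m_j/k$ possible values. So rank $k$ contributes at most $4\lambda M/k$ bundles, and $|E_t|\le1+4\lambda M(1+\ln n)$.

Now let each type $s$ choose either a value $u_s\in E_s$, or a parent $t\ne s$ and a bundle $x$, which imposes $u_s=u_t+(v_s-v_t)x$. If the parent relation is acyclic, these choices determine an integer vector $u$, which we add to $\cU$. Each type has at most $|E_s|+(\tau-1)M\le(\tau+4\lambda(1+\ln n))M$ options.

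\textbf{Correctness.}
Take a certificate, which exists by Lemma~\ref{lem:cert}. Suppose that $a,a'\in A_t$ satisfy $b_a\ge b_{a'}$ and $v_tx_a<v_tx_{a'}$. Exchanging their bundles preserves~\eqref{eq:A1}, because both new left-hand sides are at most $v_tx_{a'}-b_{a'}$. It does not affect~\eqref{eq:A2} or~\eqref{eq:W}. So we may assume that, within each type, the values of the bundles are non-increasing in the rank.

Keep this allocation, and choose $u$ to minimize $\sum_tn_tu_t$ subject to~\eqref{eq:A1} and~\eqref{eq:A2} for all agents. The minimum exists, because~\eqref{eq:A1} bounds every coordinate from below. Condition~\eqref{eq:W} still holds.

We claim that $u_t\in E_t$ whenever~\eqref{eq:A1} is tight for some $a\in A_t$. Let $k$ be her rank. If $v_tx_a=0$, then $u_t=-b_{t,k}\le-b_{t,n_t}$. Condition~\eqref{eq:A1} for the last agent gives $u_t\ge-b_{t,n_t}$, so the claim holds. Now let $v_tx_a>0$. Fewer than $k/2$ goods belong to types that are not $k$-abundant. Hence at least $k/2$ of the first $k$ agents of type $t$ hold only goods of $k$-abundant types. Each of their bundles is worth at least $v_tx_a$. So a good type $j$ was fixed for rank $k$, and
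\[
\frac k2\,v_{t,j}\,x_{a,j}\le\frac k2\,v_tx_a\le\sum_{j'\ k\text{-abundant}}v_{t,j'}m_{j'}\le\lambda v_{t,j}m_j .
\]
Thus $x_{a,j}\le2\lambda m_j/k$, which proves the claim.

Mark every type that contains an agent for whom~\eqref{eq:A1} is tight. Then repeat the following step as long as possible. If~\eqref{eq:A2} is tight for an agent $a$ of a marked type $t$ and an unmarked type $s$, mark $s$ and record the parent $t$ and the bundle $x_a$.

Suppose that some types remain unmarked, and lower all their utilities by the same small amount. Their constraints~\eqref{eq:A1} have slack. A constraint~\eqref{eq:A2} loses slack only if $t$ is marked and $s$ is not, and no such constraint is tight. This contradicts the minimality of $u$. So all types are marked, and the recorded choices show that $u\in\cU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:dp} to every $u\in\cU$. By Lemmas~\ref{lem:cert} and~\ref{lem:cand}, this finds a certificate, and hence a solution, exactly when a solution exists.

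\textbf{Running time.}
By~\eqref{eq:log}, the list has length at most $(\tau+4\lambda)^\tau\cdot e\,\tau!\,n\cdot M^\tau$. Each test takes time $(\tau+\lambda)^{O(\tau+\lambda)}M\poly(|I|)$, and $M\le(1+m/\lambda)^\lambda$.
\end{proof}

The dependence on $b_{\max}$ also disappears from the variant in which payments must be integral.

\begin{remark}
A solution with integral payments can be found, if one exists, within $n^\tau$ times the bound of Theorem~\ref{thm:general}.
\end{remark}

\begin{proof}
By the proof of Lemma~\ref{lem:cert}, we need a certificate with $u\in\Z^\tau$ whose slack in~\eqref{eq:W} is divisible by $n$. Take one, sort its bundles as in the proof of Lemma~\ref{lem:cand}, and let $u^0\in\cU$ be the minimizer for this allocation. Conditions~\eqref{eq:A1} and~\eqref{eq:A2} are preserved under componentwise minima, so $u^0\le u$.

Write $u-u^0$ as the sum of the indicator vectors of the nonempty sets $T_i=\{t:u_t-u^0_t\ge i\}$, $i\ge1$. These sets are nested. Omitting some summands therefore gives a vector $u'$ with $u^0\le u'\le u$ for which each $u'_s-u'_t$ lies between $u^0_s-u^0_t$ and $u_s-u_t$. So $u'$ still gives a certificate. Among any $n$ summands, some nonempty subfamily has $\sum_i\sum_{t\in T_i}n_t$ divisible by $n$, and we may omit it. Thus it suffices to test the vectors in $\cU+\{0,\dots,n-1\}^\tau$.

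In Lemma~\ref{lem:dp}, we now store the largest welfare in each residue class modulo $n$. We group the data points by the residue of their weight and answer the queries once per group. This costs a further polynomial factor.
\end{proof}

\subsection{When there are few distinct budgets}

\begin{theorem}\label{thm:few}
Let $\omega=\kappa\lambda2^\lambda$, where $\kappa$ is the number of classes. For listed agents and goods, \EFA{} with real payments and binary-encoded values and budgets can be solved in time
\[
\omega^{O(\omega)}\cdot(1+m/\lambda)^{\lambda}\cdot\poly(|I|).
\]
\end{theorem}

Let the classes be $C_1,\dots,C_\kappa$, and let $t(c)$ be the type of class $c$. Admissibility depends only on the class of an agent. A \emph{pattern} is a family of numbers $\mu_{c,i}\in\N$, for $c\in[\kappa]$ and $i\in[2^\lambda]$, with $\sum_i\mu_{c,i}=|C_c|$. An allocation \emph{follows} the pattern if each class $C_c$ splits into groups of sizes $\mu_{c,1},\dots,\mu_{c,2^\lambda}$ such that all agents in a group have the same bundle.

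Once a pattern is fixed, all conditions on a certificate are linear in the bundles and the utilities jointly. The main point is that few patterns are needed. Since all classes draw on the same supply, they obey a single product bound in which $M$ appears only once. We prove this by combining the midpoint argument of Eisenbrand and Shmonin~\cite{ES} with a pigeonhole argument of the kind that Gomory~\cite{Gomory} used for irreducible integer solutions.

\begin{lemma}\label{lem:pattern}
If the instance has a solution, then it has a certificate with $u\in\Z^\tau$ whose allocation follows a pattern with
\begin{equation}\label{eq:product}
\prod_{c=1}^{\kappa}\ \prod_{i=2}^{2^\lambda}(\mu_{c,i}+1)\le2^{\lambda\kappa}M .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cand}, there is a certificate with integral $u$. Fix this $u$. Consider vectors $\nu=(\nu_{c,x})$ indexed by a class $c$ and a bundle $x$ that is $u$-admissible for it. Let $\mathcal F$ be the set of non-negative integer vectors $\nu$ with
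\[
\sum_x\nu_{c,x}=|C_c|\quad(c\in[\kappa]),\qquad\sum_{c,x}\nu_{c,x}\,x=\mm .
\]
This finite, nonempty set describes the allocations with admissible bundles. Choose $\nu\in\mathcal F$ for which
\[
\Psi(\nu)=\Bigl(-\sum_{c,x}\nu_{c,x}\,v_{t(c)}x,\ \ \sum_{c,x}\nu_{c,x}\|x\|_2^2,\ \ \nu\Bigr)
\]
is lexicographically smallest. It maximizes welfare over $\mathcal F$, so it satisfies~\eqref{eq:W}.

First, each class uses at most $2^\lambda$ distinct bundles. Otherwise it uses two bundles $x\ne x'$ that agree modulo $2$. Their midpoint is a bundle, and it is admissible because~\eqref{eq:A1} and~\eqref{eq:A2} are linear. Replace one copy each of $x$ and $x'$ by two copies of the midpoint. This stays in $\mathcal F$, keeps the first entry of $\Psi$, and lowers the second by $\|x-x'\|_2^2/2$, a contradiction.

Second, map each integer vector $\xi$ with $0\le\xi\le\nu$ to
\[
\Bigl(\bigl(\textstyle\sum_x\xi_{c,x}\bigr)_{c\in[\kappa]},\ \sum_{c,x}\xi_{c,x}\,x\Bigr)\ \in\ \prod_c\{0,\dots,|C_c|\}\times\cB .
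\]
If $\xi\ne\xi'$ had the same image, then both $\nu+(\xi-\xi')$ and $\nu-(\xi-\xi')$ would lie in $\mathcal F$. Since $\Psi$ is linear and injective, one of them would have a lexicographically smaller value than $\nu$. So the map is injective, and
\begin{equation}\label{eq:pigeon}
\prod_{c,x}(\nu_{c,x}+1)\le M\prod_c(|C_c|+1).
\end{equation}
Let $\mu_{c,1}\ge\dots\ge\mu_{c,2^\lambda}$ be the positive entries of $\nu$ for class $c$, padded with zeros. Then $|C_c|+1\le2^\lambda(\mu_{c,1}+1)$. Dividing~\eqref{eq:pigeon} by $\prod_c(\mu_{c,1}+1)$ gives~\eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Enumerate the patterns satisfying~\eqref{eq:product}. For each of them, solve the following integer program. Its variables are $u\in\Z^\tau$ and a vector $x_{c,i}\in\N^\lambda$ for each pair $(c,i)$ with $\mu_{c,i}>0$. It requires~\eqref{eq:A1} and~\eqref{eq:A2} for each $x_{c,i}$, with the type and budget of class $c$, together with
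\[
\sum_{c,i}\mu_{c,i}\,x_{c,i}=\mm,\qquad\sum_tn_tu_t\le\sum_{c,i}\mu_{c,i}\,v_{t(c)}x_{c,i}.
\]
Every feasible point gives a certificate, and hence a solution by Lemma~\ref{lem:cert}. Conversely, if there is a solution, then one of the programs is feasible by Lemma~\ref{lem:pattern}.

\textbf{Running time.}
Let $q=\kappa(2^\lambda-1)$ and $Z=2^{\lambda\kappa}M$. A pattern is determined by the $q$ positive integers $\mu_{c,i}+1$ with $i\ge2$. The number of $q$-tuples of positive integers with product at most $Z$ is at most
\[
\sum_{k_1,\dots,k_{q-1}\in[Z]}\frac{Z}{k_1\cdots k_{q-1}}\le Z(1+\ln Z)^{q-1}.
\]
Depth-first search lists these tuples without dead ends, since every valid prefix can be completed with ones. We discard those that would make some $\mu_{c,1}$ negative. As $1+\ln Z\le(1+\lambda\kappa)(1+\ln(m+1))$, inequality~\eqref{eq:log} bounds the number of tuples by $\omega^{O(\omega)}(m+1)M$. Each program has at most $\omega+\tau\le2\omega$ variables, so Proposition~\ref{prop:ilp} solves it in time $\omega^{O(\omega)}\poly(|I|)$.
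\end{proof}

If all budgets are equal, then $\kappa=\tau$. If they are all zero, then so are all payments. This gives a faster answer to the question of Nguyen and Rothe~\cite{NR} for listed goods.

\begin{corollary}\label{cor:ef}
For listed agents and goods, an envy-free allocation without payments can be found, if one exists, in time $f(\tau,\lambda)(1+m/\lambda)^\lambda\poly(|I|)$, where $f$ is computable. For every fixed $\lambda$, the problem is fixed-parameter tractable in $\tau$, with parameter dependence $2^{O(\tau\log(\tau+1))}$. The same holds for \EFA{} with a common budget.
\end{corollary}

Rounding the budgets shows that Theorem~\ref{thm:hard} depends on enforcing them precisely.

\begin{corollary}\label{cor:over}
Let agents and goods be listed, let the budgets be arbitrary, and let $K\ge1$ be an integer. For a computable $f$, in time $f(\tau,\lambda,K)(1+m/\lambda)^\lambda\poly(|I|)$ one can either correctly report that there is no solution, or find an envy-free allocation with payments such that $\sum_ap_a=0$ and $p_a\ge-b_a-b_{\max}/K$ for all $a$.
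\end{corollary}

\begin{proof}
If $b_{\max}=0$, use Corollary~\ref{cor:ef}. Otherwise, round each budget up to a multiple of $b_{\max}/K$. This preserves all solutions and leaves at most $\tau(K+1)$ classes. Multiply values and budgets by $K$ to make them integers, apply Theorem~\ref{thm:few}, and divide the payments by $K$.
\end{proof}

\begin{remark}
The algorithm of Theorem~\ref{thm:few} never enumerates bundles, and there are at most $(n+1)^{\kappa(2^\lambda-1)}$ patterns in total. If the multiplicities $m_j$ are written in binary while the agents are still listed, trying all patterns solves \EFA{} in polynomial time for fixed $\kappa$ and $\lambda$.
\end{remark}

\section{Discussion}

For listed agents and goods of a constant number of types, neither fractional payments nor large budgets prevent \EFA{} from being solved in polynomial time. The degree of the polynomial depends on how many different budgets occur. With a bounded number of them, the degree is at most $\lambda+O(1)$, whatever the number of agent types. With arbitrary budgets, it is $\Theta(\tau\lambda)$ under ETH.

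Our lower bound uses many distinct budgets, so it does not show that the exponent $\lambda$ in Theorem~\ref{thm:few} is necessary. We have not tried to optimize the constant $60$ in Theorem~\ref{thm:hard}, and it would be interesting to know the smallest number of good types for which \EFA{} is W[1]-hard in $\tau$. Finally, the overdraft in Corollary~\ref{cor:over} can be large for an agent with a small budget. We do not know whether the exponent can be made independent of $\tau$ if each agent may exceed her own budget only by a factor $1+\varepsilon$.

\end{document}
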